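# When Does a Denoising Markov Model Learn the Density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising Markov model parametrizes its backward process by a positive potential $\varphi_t$, which is meant to approximate the forward marginal $p_t$. The training loss is known to control the error of the generated samples. We ask for which forward processes it also controls the KL divergence from $p_t$ to the normalized potential, with no assumption on the network. For Lévy-type generators in dimension $d\ge3$, under mild regularity conditions, we give a necessary and sufficient condition: from every state, a single jump must leave every set of small capacity at a rate bounded below. For bounded jump rates the criterion becomes a two-sided Cheeger-type inequality with absolute constants. For Lévy noise on the torus we obtain a dichotomy. Either the loss controls the $\chi^2$ divergence, or potentials with vanishing loss can converge to any prescribed distribution. Jumps that leave two coordinates unchanged always fall on the second side. Brownian motion and jumps of fixed length each fail alone but succeed together. We also find the exact constant that is valid for all data distributions. For isotropic $\alpha$-stable noise it grows only as $(\log d)^{\alpha/2}$.

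## 1 Introduction

Continuous diffusion models (Song et al., 2021), discrete diffusion models (Lou et al., 2024), and models driven by stable noise (Yoon et al., 2023) all corrupt data with a Markov process and learn to run it backward. Benton et al. (2024) named this class *denoising Markov models*. Ren, Rotskoff, and Ying (2026) developed it for general Lévy-type forward processes and organized it around one learned object, a positive potential $\varphi_t$. They interpret $\varphi_t$ as an approximation of the marginal density $p_t$. Their error bound, however, concerns the sampler built from $\varphi_t$.

The difference matters when the potential is used as an unnormalized density, as in model composition and Metropolis correction (Du et al., 2023). Score matching can overlook isolated components and their weights (Wenliang and Kanagawa, 2020), and several other objectives have been proposed to learn better energies (Schröder et al., 2023; Guth et al., 2025; OuYang et al., 2026). The standard positive result bounds the KL divergence by the score-matching loss times the log-Sobolev constant *of the learned model* (Koehler et al., 2023). Functional inequalities for the data govern asymptotic efficiency within parametric families (Koehler et al., 2023; Qin and Risteski, 2024). Neither kind of result prevents a flexible network from hiding most of its mass in a spurious mode.

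Once the forward process is a design choice, one can ask whether it can exclude such modes by itself. *Which forward processes make a small loss certify the normalized potential, whatever the network?* To our knowledge, this question has not been studied.

### 1.1 Contributions

- We introduce an escape constant $\theta$ and prove that the KL divergence is at most $18/\theta$ times the loss. In dimension $d\ge3$, the condition $\theta>0$ is also necessary, even for a qualitative guarantee in total variation. No reversibility is assumed.
- We compute the best constant that holds for all data. It depends only on the overlap of the jump measures.
- We classify all Lévy processes on $\mathbb T^d$, $d\ge3$, by a Fourier criterion. The dense jump model of Ren et al. (2026) certifies its potential. Coordinate-sparse versions, a natural form of the high-dimensional extension they suggest, do not.

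### 1.2 Outline

Section 2 formulates the question. Section 3 states the general results, and Section 4 applies them to diffusions, finite-state chains, and Lévy processes. Section 5 discusses limitations. Proofs are in Appendices A and B.

## 2 Preliminaries

This section recalls the loss and turns the question into a functional inequality.

### 2.1 Problem Setting and Notations

The state space $E$ is $\mathbb R^d$, the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, or a finite set. The base measure is Lebesgue, normalized Lebesgue, or counting measure, respectively. At a given time, the forward generator is

$$
\mathcal Lf(x)=b\cdot\nabla f+\tfrac12D:\nabla^2f+\int\big(f(y)-f(x)-(y-x)\cdot\nabla f(x)\mathbf 1_{|y-x|<1}\big)\lambda_x(dy),
$$

where $\lambda_x(dy)$ is the rate of jumps from $x$ into $dy$. We assume that $b$, $D$, and $\int(1\wedge|y-x|^2)\lambda_x(dy)$ are bounded. On a finite set the derivative terms are absent, and every function counts as Lipschitz.

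Ren et al. (2026) use the backward generator $\mathcal K_{T-t}f=\varphi_t^{-1}\big(\mathcal L_t^*(\varphi_tf)-f\mathcal L_t^*\varphi_t\big)$. With $\eta_t=\varphi_t/p_t$, their loss is

$$
\mathfrak L=\int_0^T\mathbb E_{p_t}\big[\eta_t\mathcal L_t\eta_t^{-1}+\mathcal L_t\log\eta_t\big]dt .
$$

They show that the backward process started from $q_0$ ends at a law $q_T$ with $D_{\rm KL}(p_0\|q_T)\le D_{\rm KL}(p_T\|q_0)+\mathfrak L$. We study $D_{\rm KL}(p_t\|\bar\varphi_t)$ instead, where $\bar\varphi_t=\varphi_t/\int\varphi_t$.

### 2.2 The Certification Constant

Fix a time and a strictly positive probability density $p$. Write $\varphi=pe^u$ and $\psi(z)=e^z-1-z$. The integrand of the loss is the convex functional

$$
\Phi(u)=\mathbb E_{x\sim p}\Big[\tfrac12\nabla u^\top D\nabla u+\int\psi\big(u(x)-u(y)\big)\lambda_x(dy)\Big].\tag{2.1}
$$

The drift does not appear, so an unbounded drift, such as that of an Ornstein–Uhlenbeck process, may be deleted beforehand. The error of the potential is

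$$
\mathcal H(u):=D_{\rm KL}(p\|\bar\varphi)=\log\mathbb E_pe^u-\mathbb E_pu=\min_{c\in\mathbb R}\mathbb E_p\psi(u-c).\tag{2.2}
$$

**Definition 2.1 (Certification Constant).** Let $\rho$ be the infimum of $\Phi(u)/\mathcal H(u)$ over nonconstant bounded Lipschitz functions $u$. We say that $\mathcal L$ *certifies* at $p$ if $\rho>0$.

If $\rho>0$, then $\mathcal H\le\Phi/\rho$ extends to all locally Lipschitz $u$. Indeed, truncating $u$ decreases $\Phi$. If $\Phi(u)<\infty$, the minimizers in (2.2) for the truncations stay bounded, and Fatou's lemma applies. In particular, a finite loss then forces $\varphi$ to be integrable.

We will use two further facts. The first is the perturbation argument of Holley and Stroock (1987). If $p$ is replaced by $p'$ with $a\le p'/p\le a'$, then (2.1) and (2.2) show that $\Phi(u)$ and $\mathcal H(u)$ each change by a factor in $[a,a']$. For the second, define the energy

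$$
\mathcal E(v)=\tfrac12\mathbb E_{x\sim p}\Big[\nabla v^\top D\nabla v+\int\big(v(x)-v(y)\big)^2\lambda_x(dy)\Big].
$$

Taking $u=\varepsilon v$ and letting $\varepsilon\to0$ gives the Poincaré inequality

$$
\rho\operatorname{Var}_p(v)\le2\mathcal E(v).\tag{2.3}
$$

The following assumption is needed only for the converse results.

**Assumption 2.2 (Regularity).** The space is $\mathbb R^d$ or $\mathbb T^d$, and:

1. $\mathcal Lf$ is continuous for every $f\in C_b^2$.
2. $p$ is bounded and continuous, and there is $\mathcal L^*p\in L^1\cap L^2$ with $\int p\,\mathcal Lf=\int f\,\mathcal L^*p$ for all $f\in C_b^2$.

## 3 Certifying the Potential

We first characterize certification at a given density, and then consider all densities at once.

### 3.1 The Escape Criterion

**Definition 3.1 (Escape Constant).** Let

$$
\theta=\inf_{x,g}\Big\{\mathcal E(g)+\lambda_x(\{g<1\})\Big\},
$$

where $x\in E$ and $g:E\to[0,1]$ is Lipschitz with $g(x)=1$ and $p(g=0)\ge\frac12$.

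For a fixed set $G=\{g=1\}$, minimizing the first term gives a capacity of $G$ of the kind used by Maz'ya (2011) and Barthe and Roberto (2003). The second term is the rate at which one jump from $x$ leaves $G$. It is not weighted by the probability of $x$.

**Theorem 3.2 (Sufficiency).** *For every generator and density as in Section 2, $\rho\ge\theta/18$.*

**Theorem 3.3 (Necessity).** *Let $d\ge3$ and let Assumption 2.2 hold.*

1. *If $\theta=0$, there are potentials $\varphi_n=pe^{u_n}$ with $u_n\in C_b^2$ such that*
$$
\Phi(u_n)\to0,\qquad D_{\rm KL}(p\|\bar\varphi_n)\to\infty,\qquad\liminf_n\mathrm{TV}(p,\bar\varphi_n)\ge\tfrac12 .
$$
2. *If $\lambda_x(E)\le\Lambda$ for all $x$, then*
$$
\frac{\theta}{18}\le\rho\le73\sqrt{\Lambda\theta}.\tag{3.1}
$$

*Inequality (3.1) also holds on a finite set, provided that $\Lambda$ also bounds the total backward rates $\sum_yp(y)\lambda_y(\{x\})/p(x)$.*

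For $d\ge3$, three statements are therefore equivalent: $\theta>0$; the loss bounds the KL divergence linearly; and a vanishing loss forces a vanishing total variation error. Inequality (3.1) has the form of Cheeger's inequality (Lawler and Sokal, 1988). Both sides are attained up to constants (Example 4.3).

The next lemma explains why a single jump is what matters. For a nonnegative function $f$, to be thought of as $p/\varphi$, set

$$
J(f)=\int p\,\frac{\mathcal Lf}{f}-\int(\mathcal L^*p)\log f .
$$

If $f\in C_b^2$ and $\inf f>0$, then $J(f)=\Phi(-\log f)$.

**Lemma 3.4 (Price of a Spurious Mode).** *Let $d\ge3$ and let Assumption 2.2 hold. Let $f\in C_b^2$ be a positive multiple of $|y-x_0|^{9/4}$ near $x_0$, and bounded below by a positive constant outside each neighborhood of $x_0$. For every $m>0$ and all small $r$, there is $f_r\in C_b^2$ with $\inf f_r>0$ and $f_r=f$ outside $B(x_0,r)$, such that*

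$$
\int_{B(x_0,r)}\frac p{f_r}=m,\qquad\lim_{r\to0}\Phi(-\log f_r)=J(f)+m\int f\,d\lambda_{x_0}.
$$

Thus a mass $m$ hidden at $x_0$ is charged only through the jumps out of $x_0$. If these land in a set of small capacity, one can make $f$ small there at little cost, and the charge disappears.

### 3.2 Arbitrary Data

For $x\ne x'$, let $a$ and $a'$ be densities of $\lambda_x$ and $\lambda_{x'}$ with respect to a common measure $\gamma$. Define the *overlap*

$$
\omega=\inf_{x\ne x'}\ \inf_{0<s<1}\int\frac{aa'}{sa+(1-s)a'}\,d\gamma .
$$

It lies between $\inf_{x\ne x'}(\lambda_x\wedge\lambda_{x'})(E)$ and twice that number.

**Theorem 3.5 (Exact Data-Independent Constant).** *For every $p$, $\rho\ge\omega$. If Assumption 2.2(1) holds and the measures $\lambda_x$ have no atoms, then the infimum of $\rho$ over continuous positive densities equals $\omega$.*

Integrating Theorems 3.2 and 3.5 in time gives a companion to the sampling bound of Section 2.1.

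**Corollary 3.6.** *Let $\theta_t$ and $\omega_t$ be the constants associated with $(\mathcal L_t,p_t)$. Then*

$$
\int_0^T\max\{\theta_t/18,\ \omega_t\}\,D_{\rm KL}(p_t\|\bar\varphi_t)\,dt\le\mathfrak L .
$$

**Remark 3.7 (Comparison with Classical Inequalities).** A log-Sobolev inequality compares $\mathcal H$ with $\Phi$ while the model is fixed and the data vary. Here the data are fixed and the model varies. For Brownian motion on a compact surface, this is the inequality of Trudinger (1967), Moser (1971), and Onofri (1982). Its usual extension to dimension $d$ uses an operator of order $d$ (Beckner, 1993), whereas a Markov generator has order at most two. In Theorem 3.2, the exponential growth of $\psi$ takes the place of the missing derivatives.

The proof of Theorem 3.2 uses Maz'ya's truncation method. Theorem 3.5 adapts two facts about channels to generators: the KL and $\chi^2$ contraction coefficients agree (Choi et al., 1994), and binary inputs suffice to compute them (Ordentlich and Polyanskiy, 2022).

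## 4 Examples

We now specialize the general results. Details are in Appendix B.

### 4.1 Diffusion Process

A diffusion has $\Lambda=0$, so it does not certify when $d\ge3$. This recovers the classical failure of exponential integrability in $H^1$. On $\mathbb T^2$, Brownian motion has $\theta=0$ but certifies by Trudinger's inequality. The restriction $d\ge3$ in Theorem 3.3 is therefore needed.

In high dimension the spurious mode need not be steep.

**Example 4.1.** On $\mathbb T^d$, take $\mathcal L=\Delta$, $p=1$, and $u=4(\sum_i\cos x_i-d/2)_+$. Hoeffding's inequality gives $\Phi(u)\le16de^{-d/8}$. Since $\mathbb E e^{4\cos x_1}\ge9$, we have $\mathcal H(u)\ge d\log(9/e^2)-o(1)$.

### 4.2 Jump Process with Finite State Spaces

**Example 4.2 (Discrete Diffusion).** On $[S]^d$, resample each coordinate uniformly at rate one. For any data, the conditional probabilities of one coordinate given the others under $p_t$ are at least $(1-e^{-t})/S$. We may therefore take $\Lambda=d/(1-e^{-t})$.

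By averaging, some Hamming ball of radius one has probability at most $dS^{1-d}$. If this is at most $\frac12$, the indicator of that ball gives $\theta\le\Lambda dS^{1-d}$. Hence, for every data distribution,

$$
\rho\le\frac{73\,d^{3/2}}{1-e^{-t}}\,S^{-(d-1)/2}.
$$

**Example 4.3 (Sharpness).** Let $\varepsilon\to0$. On a path of four states, take $p$ uniform and symmetric rates $1,\varepsilon,1$. Then $\rho\asymp\theta\asymp\varepsilon$. On $\{0,1,2\}$, take $p\propto(1,\varepsilon,\varepsilon^2)$, with steps down at rate $1$ and steps up at rate $\varepsilon$. Then $\theta\asymp\varepsilon$ and $\rho\asymp\sqrt\varepsilon$. In both cases $\Lambda\asymp1$.

### 4.3 Lévy Process on the Torus

Let $b$ and $D$ be constant, and let $\lambda_x$ be the translate by $x$ of a Lévy measure $\nu$. For a probability measure $\sigma$, define

$$
\Psi(k)=\tfrac12k^\top Dk+\int(1-\cos k\cdot z)\,\nu(dz),\qquad I(\sigma)=\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{|\hat\sigma(k)|^2}{\Psi(k)} .
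$$

We set $I(\sigma)=\infty$ if a denominator vanishes.

**Theorem 4.4 (Dichotomy).** *Let $d\ge3$, and let $p$ be continuous and positive.*

1. *Suppose that some probability measure $\sigma\ll\nu$ has $I(\sigma)<\infty$. Then there is $C=C(D,\nu)$ such that every potential satisfies*
$$
D_{\rm KL}(p\|\bar\varphi)\le\log\big(1+\chi^2(p\|\bar\varphi)\big)\le C\,\frac{\max p}{\min p}\,\Phi(u).
$$
2. *Otherwise, for every probability measure $Q$ on $\mathbb T^d$, there are potentials with $\Phi(u_n)\to0$, $D_{\rm KL}(p\|\bar\varphi_n)\to\infty$, and $\bar\varphi_n\to Q$ weakly.*

If the data density is continuous and positive, then $\min p_0\le p_t\le\max p_0$, so both alternatives pass to the full loss. In the second, the potentials $\varphi_t=p_te^{u_n}$ have $\mathfrak L\to0$ while $\bar\varphi_0$ tends to an arbitrary distribution.

**Corollary 4.5.** *In the setting of Theorem 4.4:*

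1. *If $D$ is positive definite, the process certifies if and only if some probability measure $\sigma\ll\nu$ has $\iint|z-z'|^{2-d}\sigma(dz)\sigma(dz')<\infty$.*
2. *If $D=0$ and $\nu$ is finite, it certifies if and only if $\nu$ has a nonzero absolutely continuous part.*
3. *If $\nu$ is carried by a set of finite $(d-2)$-dimensional Hausdorff measure, it does not certify, whatever $D$ is.*

Jumps of length one in a uniform direction fail by (2), and Brownian motion fails by (3). Their sum certifies by (1). Jumps that change at most $d-2$ coordinates always fail, even with infinite activity. This threshold is sharp, since Brownian motion combined with uniform resampling of $d-1$ coordinates certifies. Part (3) also shows that certification is not preserved under products.

The interaction between diffusion and jumps can be quantified.

**Proposition 4.6 (Weak Stable Jumps).** *Let $d\ge3$, $0<\alpha<2$, $p=1$, and $\mathcal L=\Delta-\varepsilon(-\Delta)^{\alpha/2}$ with $0<\varepsilon\le1$. Up to constants depending on $d$ and $\alpha$,*

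$$
\rho\asymp\varepsilon^{(d-2)/(d-2+\alpha)} .
$$

The two parts taken separately give $\rho=0$ and $\rho\asymp\varepsilon$. Dense jumps also give guarantees for all data.

**Proposition 4.7 (Stable Noise in High Dimension).** *For $\mathcal L=-(-\Delta)^{\alpha/2}$ on $\mathbb T^d$, with $0<\alpha<2$ fixed and $d\to\infty$,*

$$
\inf_p\rho=\omega=\frac{1+o(1)}{\Gamma(1-\alpha/2)}\Big(\frac{2}{\log d}\Big)^{\alpha/2}.
$$

**Example 4.8 (The Jump Model of Ren et al., 2026).** Their experiment uses standard Gaussian jumps at rate one on $\mathbb R^2/\mathbb Z^2$. The wrapped density is at least $(1-2\sum_{n\ge1}e^{-2\pi^2n^2})^2>1-1.1\cdot10^{-8}$. Corollary 3.6 gives

$$
\int_0^TD_{\rm KL}(p_t\|\bar\varphi_t)\,dt\le(1+2\cdot10^{-8})\,\mathfrak L .
$$

### 4.4 General Lévy-Type Process on $\mathbb R^d$

On a noncompact space, mass can also be hidden far away.

**Proposition 4.9.** *Let $E=\mathbb R^d$, $d\ge3$, and let Assumption 2.2 hold. If $\mathcal L$ maps $C_c^\infty$ into $C_0$, as a Feller generator does, then $\theta=\rho=0$.*

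After deleting the drift, this covers the Gaussian and $\alpha$-stable Ornstein–Uhlenbeck models at every positive time. A small step outside the Feller class repairs the failure: adding resets to a fixed law at rate $\varepsilon$ gives $\omega\ge\varepsilon$.

## 5 Discussion

The loss of a denoising Markov model controls its sampler for every admissible forward process. In dimension at least three, it controls the normalized potential exactly when the escape constant is positive. This is a guarantee that jumps can provide and diffusions cannot, and it is lost when the jumps are made sparse.

Two limitations remain. The results concern the population loss with the jump integral evaluated exactly. A Monte Carlo estimate can miss a narrow mode, so a finite-sample version needs some control of the model class. The characterization also leaves out $d\le2$, where Theorem 3.2 still holds but local energy alone can certify.

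## Appendix A. Proofs of the General Results

Throughout, $\zeta$ is a smooth $[0,1]$-valued cutoff that equals one on $B(0,\frac12)$ and is supported in $B(0,1)$. Given a center $x_0$, we write $\zeta_r=\zeta((\cdot-x_0)/r)$ and $B_r=B(x_0,r)$.

### A.1 Elementary Inequalities

The ratio $\psi(z)/z^2=\int_0^1(1-t)e^{tz}dt$ is increasing. Also, $\psi$ is convex with $\psi(0)=0$ and $\psi(-1)=1/e$. It follows that

$$
\min\{|z|,z^2\}\le e\,\psi(z),\tag{A.1}
$$

$$
\Phi(Mg)\le2\psi(M)\,\mathcal E(g)\qquad\text{for }0\le g\le1,\ M\ge0.\tag{A.2}
$$

Suppose that $u=0$ on a set $A$, and let $Z=\mathbb E_pe^u$. Data processing for the partition $\{A,A^c\}$ gives

$$
\bar\varphi(A)\le1/Z,\qquad\mathcal H(u)\ge p(A)\log Z-\log2.\tag{A.3}
$$

### A.2 Proof of Theorem 3.2

Assume $\theta>0$, and shift $u$ so that $0$ is a median. Fix $s>\Phi(u)/\theta$. We show that $\mathcal H(u)\le18s$.

**Slicing.** Put $a=\min\{1,\sqrt{es}\}$ and

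$$
g_j^\pm=\min\{1,(\pm u/a-j)_+\},\qquad j=0,1,\dots
$$

Each slice vanishes on a set of probability at least $\frac12$. Let $z=u(x)-u(y)$. The numbers $a|g_j^\pm(x)-g_j^\pm(y)|$ sum to $|z|$, and each is at most $\min\{1,|z|\}$. By (A.1), their squares sum to at most $e\psi(z)$. The gradient terms of the functions $ag_j^\pm$ add up to that of $u$ almost everywhere. Hence

$$
a^2\sum_{j,\pm}\mathcal E(g_j^\pm)\le\tfrac e2\Phi(u).
$$

Call a slice *bad* if its energy exceeds $\theta/2$. There are fewer than $es/a^2$ bad slices. Let $j^\pm$ be the first index on each side that is not bad. Let $v$ be the projection of $u$ onto the interval

$$
K=[-(j^-+1)a,\ (j^++1)a],
$$

and let $w=u-v$.

**The tails.** Suppose $w(x)>0$. Then $g^+_{j^+}(x)=1$, so the definition of $\theta$ gives $\lambda_x(g^+_{j^+}<1)\ge\theta/2$. Every $y$ in this set satisfies $u(x)-u(y)\ge w(x)$. Likewise, if $w(x)<0$, then $u(x)-u(y)\le w(x)$ on a set of $\lambda_x$-measure at least $\theta/2$. Since $\psi$ increases away from zero, $\frac\theta2\mathbb E_p\psi(w)\le\Phi(u)$. Thus

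$$
\mathbb E_p\psi(w)\le2s .
$$

**The case $es>1$.** Here $a=1$ and $|K|\le es+2\le3es$. By (2.2),

$$
\mathcal H(u)\le|K|+\mathcal H(w)\le(3e+2)s<18s.
$$

**The case $es\le1$.** Here no slice is bad, so $|v|\le a\le1$. We use the identity

$$
\psi(u)=\psi(v)+e^v\psi(w)+(e^v-1)w .
$$

We have $\psi(v)\le(e-2)a^2$ and $|e^v-1|\le(e-1)a$. By (A.1), $a|w|\le a^2/4+e\psi(w)$. Therefore

$$
\mathcal H(u)\le\mathbb E_p\psi(u)\le\Big(e-2+\frac{e-1}4\Big)es+2e^2s<18s.\qquad\blacksquare
$$

### A.3 Proof of Lemma 3.4

Set $f_r=(1-\zeta_r)f+\varepsilon\zeta_r$. The mass $\int_{B_r}p/f_r$ is continuous in $\varepsilon$ and at least $cr^d/\varepsilon$. By convexity of $t\mapsto1/t$, it is at most $\int_{B_r}p/f+Cr^d/\varepsilon$. Since $9/4<d$, we have $\int_{B_r}p/f\to0$. So for small $r$, some $\varepsilon\asymp r^d$ makes the mass equal to $m$.

With this choice,

$$
\|f_r-f\|_{C^2}\le C(r^{1/4}+r^{d-2})\to0,
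$$

so $\mathcal Lf_r\to\mathcal Lf$ uniformly. Continuity of $\mathcal Lf$ gives

$$
\int p\,\frac{\mathcal Lf_r}{f_r}\longrightarrow\int p\,\frac{\mathcal Lf}f+m\,\mathcal Lf(x_0).
$$

On $B_r$ we have $cr^d\le f_r\le C$, so $\|\log f_r-\log f\|_{L^2}\to0$. The second term of $J$ therefore converges as well. Finally, $f$ vanishes at $x_0$ together with its first two derivatives, so $\mathcal Lf(x_0)=\int f\,d\lambda_{x_0}$. $\blacksquare$

### A.4 Proof of Theorem 3.3

**Smoothing.** Let $\delta>\theta$, and take a pair $(x_0,g_0)$ whose value in Definition 3.1 is below $\delta$. Mollify $\min\{1,(3g_0-1)_+\}$ at a small scale. By dominated convergence for the energy, we obtain $g\in C_b^2$ with values in $[0,1]$ such that

$$
g=1\text{ near }x_0,\qquad p(g=0)\ge\tfrac12,\qquad\mathcal E(g)\le9\delta,\qquad\lambda_{x_0}(g<1)\le\delta .
$$

**The profile.** Fix a $C^2$ function $h:\mathbb R^d\to[0,1]$ that is positive off the origin, equals $|y|^{9/4}$ near the origin, and equals one for $|y|\ge1$. For $R\le1$ and $M\ge0$, put

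$$
h_R=h((\cdot-x_0)/R),\qquad f=e^{-Mg}h_R .
$$

Lemma 3.4 applies to $f$, and

$$
\int f\,d\lambda_{x_0}\le\lambda_{x_0}(g<1)+e^{-M}\int h_R\,d\lambda_{x_0}.\tag{A.4}
$$

**Part (1).** In this part, constants depend only on $\mathcal L$, $p$, and $h$. For $0<\varepsilon\le1$, let

$$
\tilde h=\Big(\frac{h_R+\varepsilon}{1+\varepsilon}\Big)^{10/9}.
$$

Since $|\nabla h|^2\le Ch$, we have $\|\tilde h\|_{C^2}\le CR^{-2}$ uniformly in $\varepsilon$. Outside $B_R$ the function $\tilde h$ is at its maximum, so $\mathcal L\tilde h\le0$ there. Also, $\int_{B_R}1/\tilde h\le CR^d$, because $\frac94\cdot\frac{10}9<3$. Hence

$$
\Phi(-\log\tilde h)=J(\tilde h)\le CR^{d-2}+C\|\mathcal L^*p\|_2R^{d/2}\le CR .
$$

Convexity of $\Phi$ and (A.2) give

$$
\Phi\big(Mg-\tfrac9{10}\log\tilde h\big)\le\tfrac1{10}\Phi(10Mg)+\tfrac9{10}\Phi(-\log\tilde h)\le C(e^{10M}\delta+R).
$$

The left side equals $J(e^{-Mg}\tilde h^{9/10})$, which tends to $J(f)$ as $\varepsilon\to0$ by dominated convergence. Moreover, $\int h_R\,d\lambda_{x_0}\le CR^{-2}$. With (A.4), this yields

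$$
J(f)+m\int f\,d\lambda_{x_0}\le C\big(e^{10M}\delta+R+m\delta+me^{-M}R^{-2}\big).
$$

Given $m\ge2$, choose $R=1/m$, $e^M=m^4$, and $\delta\le m^{-41}$, which is possible because $\theta=0$. Lemma 3.4 then provides $u_m=-\log f_r$ with $r\le R$ and $\Phi(u_m)\le C/m$.

We have $Z\ge m$, and $u_m=0$ on the set $A=\{g=0\}\setminus B_R$, where $p(A)\ge\frac12-CR^d$. Both remaining claims follow from (A.3) as $m\to\infty$.

**Part (2).** Choose $e^M=1+\sqrt{\Lambda/\delta}$. Then each of

$$
\psi(M)\delta,\qquad\lambda_{x_0}(g<1),\qquad e^{-M}\Lambda\tag{A.5}
$$

is at most $\sqrt{\Lambda\delta}$. For small $R$ we have $g=1$ on $B_R$, so $f=e^{-Mg}+e^{-M}(h_R-1)$. Since $\mathcal Lh_R\le0$ outside $B_R$,

$$
e^{-M}\int p\,\frac{\mathcal Lh_R}f\le CR^{d-2}.
$$

The remaining terms of $J(f)$ converge to $J(e^{-Mg})$ as $R\to0$. Hence

$$
\limsup_{R\to0}J(f)\le\Phi(Mg)\le18\sqrt{\Lambda\delta}.
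$$

Apply Lemma 3.4 with $m=16$. By (A.4), the added cost is at most $32\sqrt{\Lambda\delta}$. By (A.3) with $A=\{g=0\}$, we have $\mathcal H\ge\log2$. So $\rho\le50\sqrt{\Lambda\delta}/\log2$, and we let $\delta\downarrow\theta$.

**Finite sets.** Take $g=g_0$ and the same $M$. Put

$$
u=Mg+\beta\mathbf 1_{\{x_0\}},\qquad\beta=\max\big\{0,\ \log\big(16e^{-M}/p(x_0)\big)\big\}.
$$

Again $Z\ge16$ and $\mathcal H(u)\ge\log2$, while $\Phi(Mg)\le2\sqrt{\Lambda\delta}$.

Suppose $\beta>0$. Then $p(x_0)e^{u(x_0)}=16$, so by (A.5) the jumps out of $x_0$ cost at most $32\sqrt{\Lambda\delta}$. Since $\psi'\ge-1$, the cost of the jumps into $x_0$ increases by at most $\Lambda p(x_0)\beta\le16\Lambda e^{-M}$. In all cases $\Phi(u)\le50\sqrt{\Lambda\delta}$, and we conclude as before. $\blacksquare$

### A.5 Proof of Theorem 3.5

**A quadratic inequality.** We claim that for every finite measure $q$ and every bounded $v$ with $q$-average $\bar v$,

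$$
\iint\big(v(x)-v(y)\big)^2\lambda_x(dy)\,q(dx)\ge\omega\int(v-\bar v)^2dq.\tag{A.6}
$$

For $q=s\delta_x+(1-s)\delta_{x'}$, this follows by integrating the identity

$$
\min_c\big[sa(v(x)-c)^2+(1-s)a'(v(x')-c)^2\big]=\frac{aa'}{sa+(1-s)a'}\operatorname{Var}_q(v).\tag{A.7}
$$

In general, take $\bar v=0$. The restriction of $q$ to $\{v\ne0\}$, if nonzero, equals

$$
\frac1{\int v_+dq}\iint_{v(x)>0>v(x')}\big(|v(x')|\,\delta_x+v(x)\,\delta_{x'}\big)\,q(dx)\,q(dx').
$$

Each two-point measure in this mixture gives $v$ mean zero. Integrating the two-point inequality proves (A.6).

**Lower bound.** Partial fractions give, for $\xi,\xi'>0$,

$$
\psi\Big(\log\frac\xi{\xi'}\Big)=\int_0^\infty(1+\tau\xi)\Big(\frac1{1+\tau\xi}-\frac1{1+\tau\xi'}\Big)^2\frac{d\tau}\tau .
$$

Normalize $\mathbb E_pe^u=1$. Apply (A.6) with $q=(1+\tau e^u)p$ and $v=1/(1+\tau e^u)$, for which $\bar v=1/(1+\tau)$. Integrate against $d\tau/\tau$. The left side becomes the jump part of $\Phi(u)$, and the right side becomes $\omega\,\mathbb E_p\psi(u)=\omega\mathcal H(u)$.

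**Upper bound.** Fix $x\ne x'$ and $s$. Let $v\in C_b^2$ equal one near $x$ and zero near $x'$. We have $2\mathcal E(v)=\mathbb E_p[\mathcal L(v^2)-2v\mathcal Lv]$, and this integrand is bounded and continuous. Letting $p\to s\delta_x+(1-s)\delta_{x'}$ in (2.3) gives

$$
s(1-s)\inf_p\rho\le s\int(1-v)^2d\lambda_x+(1-s)\int v^2d\lambda_{x'} .
$$

Over measurable functions, the right side is minimized by $v_*=sa/(sa+(1-s)a')$, with the value given by (A.7).

Redefine $v_*$ to be one on $B(x,r)$ and zero on $B(x',r)$. This adds at most $\lambda_{x'}(B(x,r))+\lambda_x(B(x',r))$, which tends to zero because there are no atoms. Both measures are finite outside the two balls of radius $r/2$. We can therefore approximate the modified function in $L^2(\lambda_x+\lambda_{x'})$ by $C_b^2$ functions that agree with it on those balls. Hence $\inf_p\rho\le\omega$. $\blacksquare$

## Appendix B. Example Details

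### B.1 Verification of Example 4.3

On the four-state path, every admissible $g$ takes both values $0$ and $1$, so $\theta\ge c\varepsilon$. Applying (2.3) to the indicator of one half gives $\rho\le C\varepsilon$. Theorem 3.2 completes this case.

On three states, the choice $x=2$ and $g=(0,1,1)$ gives $\theta\le\varepsilon$. Let $\Theta(z)=2\cosh z-2$, $z_1=u(1)-u(0)$, and $z_2=u(2)-u(1)$. Then $\Phi\asymp\varepsilon\Theta(z_1)+\varepsilon^2\Theta(z_2)$, and

$$
\Theta(z_1+z_2)\le2\Theta(z_1)+2\Theta(z_2)+\Theta(z_1)\Theta(z_2).
$$

Consequently,

$$
\mathcal H(u)+\mathcal H(-u)=\log\Big(1+\sum_{i<j}p(i)p(j)\Theta(u(i)-u(j))\Big)\le\log\big(1+C\Phi+C\Phi^2/\varepsilon\big)\le\frac{C'\Phi}{\sqrt\varepsilon}.
$$

Thus $\rho\ge c\sqrt\varepsilon$, and (3.1) gives the remaining bounds.

### B.2 Proof of Theorem 4.4

By the perturbation argument of Section 2.2, it suffices to treat $p=1$. In part (2), we first replace $Q$ by the probability measure proportional to $Q/p$. For $p=1$, Assumption 2.2 holds with $\mathcal L^*p=0$, and

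$$
\mathcal E(v)=\sum_k\Psi(k)|\hat v(k)|^2,\qquad\Psi(k)\le C|k|^2 .
$$

By translation invariance, we may take $x=0$ in Definition 3.1.

**Part (1).** Cauchy–Schwarz in Fourier space gives $|\int g\,d\sigma-\int g|\le\sqrt{I(\sigma)\mathcal E(g)}$. An admissible $g$ has $\int g\le\frac12$. So if $I(\sigma)\mathcal E(g)\le\frac1{16}$, then $\sigma(g<1)\ge\frac14$. Since $\sigma\ll\nu$, this bounds $\nu(g<1)$ below by a positive constant. Hence $\theta>0$.

The map $u\mapsto-u(-\cdot)$ preserves $\Phi$. Theorem 3.2 therefore bounds both $\mathcal H(u)$ and $\mathcal H(-u)$ by $18\Phi(u)/\theta$. Both bounds pass to general $p$, and $\mathcal H(u)+\mathcal H(-u)=\log(1+\chi^2(p\|\bar\varphi))$.

**If $\theta>0$, a measure $\sigma$ exists.** This step is a version of the classical relation between capacity and measures of finite energy (Fukushima et al., 2011, Chapter 2). We prove it directly.

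Since $d\ge3$, we can fix $r$ with $|B_r|\le\frac14$ and $\mathcal E(\zeta_r)\le\theta/4$. Let $\nu'$ be the restriction of $\nu$ to $B_{r/2}^c$, which is a finite measure. For smooth real $v$ with $\int v=1$, put

$$
g=\max\big\{\zeta_r,\ \min\{1,(3-4v)_+\}\big\}.
$$

Theorem 3.2 and (2.3) give $\operatorname{Var}(v)\le36\mathcal E(v)/\theta$. Suppose that $\mathcal E(v)/\theta$ is below a small absolute constant. Then $|\{v<\frac34\}|\le\frac14$, so $g$ is admissible, and $\mathcal E(g)\le\theta/4+16\mathcal E(v)\le\theta/2$. It follows that $\nu'(v>\frac12)\ge\nu(g<1)\ge\theta/2$.

By homogeneity, there is therefore $c>0$ such that

$$
c\int v\le\sqrt{\mathcal E(v)}+\int v_+\,d\nu'\qquad\text{for all smooth real }v .
$$

Apply the Hahn–Banach theorem to the diagonal of $C^\infty\times L^1(\nu')$. It gives a decomposition $c\int v=\ell(v)+\int vw\,d\nu'$ with $|\ell(v)|\le\sqrt{\mathcal E(v)}$ and $0\le w\le1$.

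Since $\ell(1)=0$, the measure $\sigma=w\nu'/c$ is a probability measure. It satisfies $|\int v\,d\sigma-\int v|\le\sqrt{\mathcal E(v)}/c$. Also, $\Psi(k)>0$ for $k\ne0$ by (2.3). Testing with trigonometric polynomials gives $I(\sigma)\le c^{-2}$.

**Part (2).** By the previous step, $\theta=0$. We first check that the near-minimizers $g$ can be chosen with $\int g$ arbitrarily small.

- If $\inf_{k\ne0}\Psi(k)>0$, then small energy implies small variance. Since $g$ vanishes on half of the torus, its mean is small.
- Otherwise, choose $k_n\ne0$ with $\Psi(k_n)\to0$. Let $G$ be a narrow smooth bump on the circle that equals one near zero, and put $g_n(y)=G(k_n\cdot y)$. Then $\int g_n=\int G$ and $\mathcal E(g_n)+\nu(g_n<1)\le C_G\Psi(k_n)\to0$.

Run the proof of Theorem 3.3(1) with such functions. The smoothing step keeps $\int g$ small. For fixed $m$, taking $\int g$ small enough gives $\int e^{Mg}/h_R\le1+\int1/h_R\le C$. We obtain $u_m$ with $\Phi(u_m)\to0$, such that $e^{u_m}$ has mass $m$ in a ball of radius at most $1/m$ about zero, and mass at most $C$ outside it.

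For distinct points $x_1,\dots,x_N$, let $U_m=\max_iu_m(\cdot-x_i)$. Each increment of $U_m$ lies between the smallest and largest corresponding increments of the translates. Its gradient agrees almost everywhere with one of theirs. Hence $\Phi(U_m)\le N\Phi(u_m)\to0$.

The normalized density $e^{U_m}/\int e^{U_m}$ tends weakly to $N^{-1}\sum_i\delta_{x_i}$. It concentrates on a set of vanishing volume, so $\mathcal H(U_m)\to\infty$. Such empirical measures are weakly dense, and a diagonal argument finishes the proof. $\blacksquare$

### B.3 Proof of Corollary 4.5

The Green function of the torus has singularity $|z|^{2-d}$. Thus $\sum_{k\ne0}|\hat\sigma(k)|^2/|k|^2$ is finite exactly when the double integral in (1) is finite. If $D$ is positive definite, then $\Psi(k)\asymp|k|^2$, which proves (1).

In general $\Psi(k)\le C|k|^2$, so finiteness of that integral is necessary. A set of finite $(d-2)$-dimensional Hausdorff measure carries no probability measure for which it is finite (Mattila, 1995, Theorem 8.7). This proves (3).

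In (2), $\Psi$ is bounded, so $I(\sigma)<\infty$ forces $\sigma$ to have an $L^2$ density. Conversely, if $\nu$ has a nonzero absolutely continuous part, choose $\sigma\le C\nu$ with bounded density. The Riemann–Lebesgue lemma gives $\inf_{k\ne0}\Psi(k)>0$, and so $I(\sigma)<\infty$. $\blacksquare$

### B.4 Proof of Proposition 4.6

The jump density is comparable to $\varepsilon|z|^{-d-\alpha}$. Given an admissible pair $(x,g)$, write $|\{g=1\}|=R^d\le\frac12$. If $R=0$, the escape rate is infinite. Otherwise, the Sobolev–Poincaré inequality gives $\mathcal E(g)\ge cR^{d-2}$. At least half of the ball of volume $2R^d$ about $x$ lies in $\{g<1\}$, so $\lambda_x(g<1)\ge c\varepsilon R^{-\alpha}$. Minimizing over $R$ and applying Theorem 3.2 gives the lower bound.

For the upper bound, apply Lemma 3.4 with $f=h_R$ and $m=16$. Since $\mathcal L^*p=0$, the limiting loss is at most $C(R^{d-2}+\varepsilon R^{-\alpha})$. By (A.3) with $A=B_R^c$, we have $\mathcal H\ge\log2$. Take $R=\varepsilon^{1/(d-2+\alpha)}$. $\blacksquare$

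### B.5 Proof of Proposition 4.7

Theorem 3.5 gives $\inf_p\rho=\omega$. Let $H_\tau$ be the kernel of $e^{\tau\Delta}$. By subordination, $\nu$ has density $\int_0^\infty H_\tau\,n(d\tau)$, where

$$
n([\tau,\infty))=\frac{\tau^{-\alpha/2}}{\Gamma(1-\alpha/2)} .
$$

Put $\tau_+=\frac12\log d+\log\log d$ and $\tau_-=\frac12\log d-\log(2\log d)$.

**Lower bound.** Uniformly over $\tau\ge\tau_+$,

$$
\|H_\tau-1\|_2^2=\Big(\sum_{j\in\mathbb Z}e^{-2j^2\tau}\Big)^d-1\to0 .
$$

Any two translates of $\nu$ therefore share mass at least $(1-o(1))\,n([\tau_+,\infty))$. This bounds $\omega$ from below.

**Upper bound.** Take $x=0$, $x'=(\pi,\dots,\pi)$, and $s=\frac12$. Let $S(y)=\sum_i\cos y_i$ and $G=\operatorname{sign}(S)\mathbf 1_{|S|>\sqrt d\log d}$. We have

$$
\frac{2aa'}{a+a'}\le\tfrac12\big[(1-G)^2a+(1+G)^2a'\big].
$$

Since $G(y+x')=-G(y)$, this gives $\omega\le\int(1-G)^2d\nu$.

Under $H_\tau$, the variable $S$ has mean $de^{-\tau}$ and variance at most $d\min\{1,\tau\}$. By Chebyshev's inequality, the range $\tau\le\tau_-$ contributes $O(\log^{-2}d)$, and the range $\tau\ge\tau_+$ contributes $(1+o(1))\,n([\tau_+,\infty))$. The remaining range contributes at most $4n([\tau_-,\tau_+])=o((\log d)^{-\alpha/2})$. $\blacksquare$

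### B.6 Proof of Proposition 4.9

Center the cutoffs at zero and take $g=1-\zeta_r$. As $r\to\infty$, we have $p(g=0)\to1$, and $\mathcal E(g)\to0$ by dominated convergence. For fixed $r$ and $|x|>2r$,

$$
\lambda_x(g<1)\le\int\zeta_{2r}\,d\lambda_x=\mathcal L\zeta_{2r}(x),
$$

which tends to zero as $|x|\to\infty$. Hence $\theta=0$, and Theorem 3.3 gives $\rho=0$. $\blacksquare$
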